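# Tail-Robust Off-Policy Evaluation with Conditional Generators: Minimax Rates and the Price of Double Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation (OPE) estimates the value of one policy from data collected under another. With heavy-tailed rewards, estimators built on a conditional generator have been reported to be far more accurate than the standard doubly robust (DR) estimator. We determine how large such a gain can be and what it requires. The horizon is fixed, positivity holds, and each reward is a bounded signal plus noise with a bounded conditional $p$th moment, $0<p\le 2$. The noise is either conditionally symmetric or, when two policies are compared, has a possibly skewed law that depends only on baseline covariates. The estimated behavior policy has $L^2$ error at most $\epsilon_b$. The generator has the same form as the model and root mean square total variation error at most $\epsilon$. For symmetric noise, the minimax risk from $N$ trajectories has order
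$$N^{-1/2}+\epsilon\epsilon_b+\epsilon\min\{\epsilon,(N\epsilon^2)^{-p/(p+2)}\}.$$
We also find the exact order in the skewed model. In both models with $p<2$, root-$N$ estimation is possible if and only if $\epsilon=O(N^{-1/4})$ and $\epsilon\epsilon_b=O(N^{-1/2})$, so knowing the behavior policy does not suffice. The same threshold governs the constant. In a single-stage randomized experiment with symmetric noise, around a regular location-scale generator, the minimax variance is the Fisher information bound when $N^{-1/2}\ll\epsilon\ll N^{-1/4}$. It equals the variance of the standard DR estimator when $N^{-1/4}\ll\epsilon\ll1$.

*Keywords: off-policy evaluation, heavy tails, conditional generative model, double robustness, minimax rate.*

## 1 Introduction

Technology companies, clinicians and public agencies often need to assess a policy before deploying it. The usual tool is the DR estimator (Robins et al., 1994; Dudík et al., 2011; Jiang and Li, 2016). Its bias is the product of the errors in the behavior policy and the outcome model (Chernozhukov et al., 2018). In a randomized study with finite variance, it therefore converges at the root-$N$ rate however poor the outcome model is.

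Many outcomes, such as revenue or time spent on a platform, are heavy-tailed. If only a $p$th moment is bounded, $1<p<2$, no estimator of a mean has worst-case error of smaller order than $N^{-(1-1/p)}$ (Devroye et al., 2016). Zhu et al. (2024) use the median of means to obtain guarantees for OPE under such moment conditions. Xu et al. (2022) take another route. They train a conditional generator of rewards, compute DR estimates of many quantiles, and average them. With Student noise on 1.2 degrees of freedom, their simulated mean squared error is about one hundredth that of the standard DR estimator. Their theory treats a fixed quantile, assuming that the behavior policy and the generator converge faster than $N^{-1/4}$, the latter in total variation. It gives no rate for the mean.

Faster rates need some structure. Symmetry permits efficient estimation of a single location parameter (Stone, 1975). Athey et al. (2023) obtain root-$N$ inference for thick-tailed experiments under parametric models for quantile treatment effects, and Kim (2026) combines a low-dimensional mean model with flexible error laws. Leqi and Kennedy (2021) estimate an average of conditional medians, which is our single-stage target under symmetry. Their estimator is root-$N$ consistent when several nuisance functions, including a conditional density, converge quickly. These results do not say what is achievable when effects are arbitrarily heterogeneous and the outcome model may be poor.

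This paper asks whether tail robustness and double robustness can be had together. We use the structure-agnostic framework of Balakrishnan et al. (2023), in which only the sizes of the nuisance errors are known. For bounded outcomes, Jin and Syrgkanis (2024) show that the DR product rate is optimal in this framework. Jin et al. (2025) show that the law of the *treatment* noise can change the rate in the partially linear model. Our subject is the *reward* noise, which we take to be symmetric or unaffected by the policy, added to a bounded signal.

We make three contributions.

(i) We construct an estimator from the generator's characteristic function. With a sufficiently accurate generator and behavior policy, it gives root-$N$ confidence intervals even when rewards have no mean.

(ii) We prove matching upper and lower bounds in $(N,\epsilon,\epsilon_b)$, for every $p\in(0,2]$ and every fixed horizon. For $p<2$, the $N^{-1/4}$ rate for the generator is necessary for root-$N$ estimation, even in a randomized study.

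(iii) For single-stage experiments with symmetric noise, we compute the exact local minimax variance on both sides of this threshold. If the generator converges more slowly than $N^{-1/4}$, no estimator improves asymptotically on the worst-case variance of the standard DR estimator.

Sections 2 and 3 describe the estimator for one stage and for several. Section 4 states the theory and Section 5 concludes. Proofs are in the supplementary material.

## 2 Single-Stage Decision Making

### 2.1 Preliminaries

We observe $N$ independent copies of $(X,A,R)$: covariates, an action from a finite set $\mathcal A$, and a reward. The behavior policy is $b(a|x)$ and the target policy is $\pi(a|x)$. We impose the following conditions.

- **(C1)** Consistency and no unmeasured confounding hold. These serve only to give the target its causal meaning.
- **(C2)** $b(a|x)\ge c_0>0$.
- **(C3)** $R=m(X,A)+Z$, where $|m|\le1$ and $\mathbb E(|Z|^p\mid X,A)\le1$ for a known $p\in(0,2]$.

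Other bounds in (C3) reduce to these by rescaling. No smoothness is assumed. We consider two noise models.

- **(S)** *Symmetric noise.* Given $(X,A)$, the variables $Z$ and $-Z$ have the same law.
- **(I)** *Policy-invariant noise.* The law of $Z$ given $(X,A)$ depends only on $X$. It may be skewed.

Put $V(\pi)=\mathbb E\sum_a\pi(a|X)m(X,a)$. Under (S), $m$ is the center of symmetry and the target is $V(\pi)$. Under (I), $m$ is determined up to a function of $X$, and the target is the contrast $V(\pi)-V(\pi')$ between two policies. For $p\ge1$ these targets are the mean reward and the difference of mean rewards. They remain well defined for $p<1$.

### 2.2 Tail-Robust Off-Policy Evaluation

Suppose that we have an estimate $\hat b$ and a generator that simulates rewards as $\hat m(x,a)+\hat Z$. Let $\hat\chi(t|x,a)$ be the characteristic function of the simulated reward, and put $\hat w=\pi(A|X)/\hat b(A|X)$.

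**1. Direct method.** This averages $\sum_a\pi(a|X)\hat m(X,a)$. It is insensitive to the tails, but its bias is of first order in the generator's error.

**2. Standard DR estimator.** This adds the average of $\hat w\{R-\hat m(X,A)\}$. It removes the first-order bias and inherits the tails of $R$.

**3. Tail-robust estimator.** Put $t_0=4^{-1/p}$. For $0<t\le t_0$, we replace the residual $R-\hat m$ by
$$U_t=\frac1t\,\operatorname{Im}\frac{e^{itR}}{\hat\chi(t|X,A)}.\tag{1}$$
The estimator $\hat V_t(\pi)$ is the sample mean of $\sum_a\pi(a|X)\hat m(X,a)+\hat wU_t$.

Let $\varphi$ and $\hat\varphi$ be the conditional characteristic functions of $Z$ and $\hat Z$. If both noises are symmetric, then
$$U_t=\frac{\sin\{t(R-\hat m)\}}{t\hat\varphi(t)},\qquad \mathbb E(U_t\mid X,A)=\frac{\sin\{t(m-\hat m)\}}{t}\cdot\frac{\varphi(t)}{\hat\varphi(t)}.$$
Bounding the residual attenuates the signal by the factor $\varphi(t)$, and the generator is used to undo this. The error of that correction multiplies $m-\hat m$, and knowledge of $b$ does not remove it. Decreasing $t$ reduces this bias and increases the variance.

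Trigonometric scores are classical in robust regression (Chambers and Heathcote, 1981) and in characteristic function methods (Feuerverger and McDunnough, 1981).

### 2.3 Estimation and Inference Procedures

**Step 1: Sample splitting.** Train the nuisance functions on data independent of the $N$ evaluation observations. All results condition on the training data. By the triangle inequality, the risk bounds also apply to an average over a fixed number of cross-fitting folds.

**Step 2: Nuisance estimation.** Fit $\hat b$ and the generator. For a mixture density network, $\hat\chi$ has a closed form. One enforces (S) by giving the components a common mean, and (I) by letting the action enter only through a common shift.

**Step 3: Value estimation.** Compute $\hat V_t(\pi)$, or $\hat V_t(\pi)-\hat V_t(\pi')$ for a contrast. The choice of $t$ is given in Section 4.

**Step 4: Inference.** Take $t=t_0$ and form the Wald interval from the sample variance of the summands. Corollary 2 gives conditions for its validity.

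## 3 Sequential Decision Making

### 3.1 Preliminaries

A trajectory is $(X_1,A_1,R_1,\dots,X_K,A_K,R_K)$, and $H_k$ is everything observed before $A_k$. We assume sequential randomization, $b_k(a|h)\ge c_0$, and
$$R_k=m_k(H_k,A_k)+Z_k,\qquad |m_k|\le1,\qquad \mathbb E(|Z_k|^p\mid H_k,A_k)\le1.$$
We continue to call these conditions (C1)–(C3). Model (S) requires each $Z_k$ to be symmetric given $(H_k,A_k)$. Model (I) requires its conditional law to depend only on $X_1$ and $k$. The value is $V(\pi)=\mathbb E_\pi\sum_km_k(H_k,A_k)$, and the targets are as before.

### 3.2 Tail-Robust Off-Policy Evaluation

The generator now supplies a law $\hat G_k(\cdot|h,a)$ for $(R_k,X_{k+1})$, where $X_{K+1}$ is a constant. Starting from $\hat J_{K+1}=0$, define
$$\hat Q_k(h,a)=\hat m_k(h,a)+\int\hat J_{k+1}(h,a,r,x)\,\hat G_k(dr,dx|h,a),\qquad \hat J_k(h)=\sum_a\pi_k(a|h)\hat Q_k(h,a).$$
Let $\hat w_k=\prod_{j\le k}\pi_j(A_j|H_j)/\hat b_j(A_j|H_j)$, and let $U_{k,t}$ be the residual (1) at stage $k$. Then $\hat V_t(\pi)$ is the sample mean of
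$$\psi_t=\hat J_1(H_1)+\sum_{k=1}^K\hat w_k\big\{\hat m_k(H_k,A_k)+U_{k,t}+\hat J_{k+1}(H_{k+1})-\hat Q_k(H_k,A_k)\big\}.$$

## 4 Theory

Let $\tau_k(h,a)$ be the total variation distance between $\hat G_k(\cdot|h,a)$ and the true conditional law. Write $\|\cdot\|_2$ for the $L^2$ norm under the data distribution. Fix $\epsilon\in(0,1]$ and $\epsilon_b\in[0,1]$.

**Assumptions.** For every $k$:

- **(A1)** $\hat b_k\ge c_0$, and the generator satisfies (C3) and whichever of (S) and (I) is assumed for the data.
- **(A2)** $\|\hat b_k(A_k|H_k)-b_k(A_k|H_k)\|_2\le\epsilon_b$.
- **(A3)** $\|\tau_k(H_k,A_k)\|_2\le\epsilon$.

**Remark.** The error measures follow Xu et al. (2022), except that (A3) concerns one-step laws rather than the remaining return. Taking $\epsilon_b=0$ describes a randomized study, and $\epsilon=1$ allows an arbitrarily poor generator. Some restriction beyond (C3) is needed for the generator to help. The two laws in the usual proof of the $N^{-(1-1/p)}$ bound are only $O(1/N)$ apart in total variation.

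### 4.1 Minimax rates

Define
$$a_N=(N\epsilon^2)^{-p/(p+2)},\qquad \lambda_p=\begin{cases}\epsilon_b\,\epsilon^{-1/p},&p\ge1,\\ (\epsilon_b/\epsilon)^p,&p<1,\end{cases}$$
and
$$r_S=N^{-1/2}+\epsilon\epsilon_b+\epsilon\min\{\epsilon,a_N\},\qquad r_I=N^{-1/2}+\epsilon\epsilon_b+\epsilon\min\{\epsilon,a_N+\lambda_p\}.$$

**Theorem 1.** *Assume (C1)–(C3) and (A1)–(A3). There is a constant $C=C(p,K,c_0)$ such that the following hold.*

*(a) Under (S), take $t=t_0$ if $a_N\ge\epsilon$, and $t=t_0a_N^{1/p}$ otherwise. Then*
$$\mathbb E|\hat V_t(\pi)-V(\pi)|\le Cr_S.$$

*(b) Under (I), take $t=t_0$ if $a_N+\lambda_p\ge\epsilon$. Otherwise take $t=t_0a_N^{1/p}$ for $p\ge1$, and $t=t_0(a_N+\lambda_p)^{1/p}$ for $p<1$. Then*
$$\mathbb E\big|\hat V_t(\pi)-\hat V_t(\pi')-\{V(\pi)-V(\pi')\}\big|\le Cr_I.$$

The matching lower bound holds at each generator in a broad class. Let $\mathcal A=\{0,1\}$, $X_1\in[0,1]$, $c_0\le1/3$ and $\hat b_k\equiv1/2$. Let $\pi$ always choose action 1 and $\pi'$ always choose action 0. Suppose that the generator returns zeros after the first reward, and simulates that reward as $a\,m_0(x)+\hat Z$. Here $|m_0|\le1/2$, and $m_0$ is not almost everywhere constant. The noise $\hat Z$ has an even, absolutely continuous density $g_x$, with $\int|z|^pg_x\le1/2$ and $\sup_x\|g_x'\|_1<\infty$.

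**Theorem 2.** *For any such generator there is a constant $c_1>0$, independent of $(N,\epsilon,\epsilon_b)$, such that*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P_S}\mathbb E_P|\hat\theta-V(\pi)|\ge c_1r_S,\qquad \inf_{\hat\theta}\sup_{P\in\mathcal P_I}\mathbb E_P|\hat\theta-\{V(\pi)-V(\pi')\}|\ge c_1r_I.$$
*Here $\mathcal P_S$ and $\mathcal P_I$ consist of all laws satisfying the assumptions of Theorem 1(a) and 1(b), respectively.*

Thus $r_S$ and $r_I$ are the minimax rates. When the generator is Gaussian, the proof for $r_S$ uses only mixtures of at most two Gaussians. That bound therefore persists within the output family of a mixture density network.

**Corollary 1.** *Let $p<2$, and let $\epsilon$ and $\epsilon_b$ depend on $N$. In the setting of Theorem 2, under either (S) or (I), the minimax risk is $O(N^{-1/2})$ if and only if $\epsilon=O(N^{-1/4})$ and $\epsilon\epsilon_b=O(N^{-1/2})$.*

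For illustration, take a randomized study with $p<2$ and $\epsilon=N^{-\gamma}$. The minimax risk in either model has three regimes.

| Generator exponent | Minimax risk |
|---|---|
| $0\le\gamma\le p/(3p+2)$ | $N^{-\{p+\gamma(2-p)\}/(p+2)}$ |
| $p/(3p+2)\le\gamma\le1/4$ | $N^{-2\gamma}$ |
| $\gamma\ge1/4$ | $N^{-1/2}$ |

The term $\lambda_p$ is the additional cost of skewness in an observational study. A small error in the behavior policy can then move tail mass between the arms and imitate a treatment effect.

**Corollary 2.** *Under the assumptions of Theorem 1(a) or 1(b), take $t=t_0$. Suppose that $\epsilon(\epsilon+\epsilon_b)=o(N^{-1/2})$ and that the variance of the summands is bounded away from zero. Then the Wald interval has asymptotically nominal coverage and length $O(N^{-1/2})$.*

Under (S), the nuisance errors need not be known.

**Corollary 3.** *Under the assumptions of Theorem 1(a), fix $\alpha\in(0,1)$ and put $\ell_N=\log\log(N+16)$. There is a data-driven choice of $t$, not using $\epsilon$ or $\epsilon_b$, for which, with probability at least $1-\alpha$,*
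$$|\hat V_t(\pi)-V(\pi)|\le C_\alpha\Big[N^{-1/2}+\epsilon\epsilon_b+\epsilon\min\big\{\epsilon,(N\epsilon^2/\ell_N)^{-p/(p+2)}\big\}\Big].$$

### 4.2 The exact minimax variance

With finite variance, any gain over the standard DR estimator in a randomized study must be in the constant. Let $K=1$ and $\mathcal A=\{0,1\}$, and let $\pi$ always choose action 1. The probability $b(x)=b(1|x)\in[c_0,1-c_0]$ is known. Rewards under action 0 play no role and are set to zero.

Under action 1 the generator simulates $m_0(x)+s(x)\hat Z$, where $|m_0|\le1/2$ and $c_0\le s\le1/c_0$. The density $g$ of $\hat Z$ is even, positive and continuously differentiable. Put
$$I=\int g'^2/g,\qquad \sigma^2=\int z^2g\in(0,\infty],$$
and assume $I<\infty$. We do not impose (C3) here.

Let $\mathcal N(\epsilon)$ consist of the laws with the following properties.

- $X$ has a density $f$ on $[0,1]$ with $|f-1|\le\epsilon$.
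- Given $X=x$ and $A=1$, we have $R=m(x)+s(x)Z_x$, where $|m|\le1$ and $Z_x$ has an even density $g_x\le2g$.
- The total variation distance $\tau(x)$ between this conditional law and the generator satisfies $\int\tau^2f\le\epsilon^2$.

With $\bar m_0=\int_0^1m_0$, define
$$v(\eta)=\int_0^1(m_0-\bar m_0)^2+\eta\int_0^1\frac{s^2}{b},\qquad \mathfrak M_N=\inf_{\hat\theta}\sup_{P\in\mathcal N(\epsilon)}N\,\mathbb E_P\{\hat\theta-V(\pi)\}^2.$$

**Theorem 3.**

*(a) If $\epsilon\to0$ and $N\epsilon^4\to\infty$, then $\mathfrak M_N\to v(\sigma^2)$. If $\sigma^2<\infty$, the standard DR estimator attains this limit.*

*(b) If $N\epsilon^2\to\infty$ and $N\epsilon^4\to0$, then $\mathfrak M_N\to v(1/I)$. Finite combinations of sine scores come arbitrarily close to this limit.*

**Remark.** We have $1/I\le\sigma^2$, with equality only for Gaussian noise. For Student noise on 3 degrees of freedom, the two constants are $3/2$ and $3$. On at most 2 degrees of freedom, the second is infinite. Part (a) says that symmetry gives no uniform first-order gain with a slow generator. This failure of an information bound to be uniformly attainable is in the spirit of Robins and Ritov (1997).

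## 5 Conclusion

For a bounded signal with symmetric or policy-invariant noise, we have determined how accurately a conditional generator allows a policy to be evaluated. Root-$N$ inference is possible without a finite mean. When $p<2$, it requires an accurate generator whatever is known about the behavior policy. In the randomized setting of Theorem 3, the same threshold decides whether the standard DR variance can be improved.

The results are worst-case statements and do not rule out gains at particular distributions, such as those simulated by Xu et al. (2022). We have not treated unbounded signals, adaptation to unknown errors under (I), or the constant when $\epsilon\asymp N^{-1/4}$.

## References

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

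Chambers, R. L. and Heathcote, C. R. (1981). On the estimation of slope and the identification of outliers in linear regression. *Biometrika* 68.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Dudík, M., Langford, J. and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.

Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *J. R. Stat. Soc. B* 43.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

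Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kim, M. (2026). Structured semiparametric estimation of average treatment effects with treatment-specific non-Gaussian error distributions. arXiv:2604.07770.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Leqi, L. and Kennedy, E. H. (2021). Median optimal treatment regimes. arXiv:2103.01802.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

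Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

Xu, Y., Shi, C., Luo, S., Wang, L. and Song, R. (2022). Quantile off-policy evaluation via deep conditional generative learning. arXiv:2212.14466.

Zhu, J., Wan, R., Qi, Z., Luo, S. and Shi, C. (2024). Robust offline reinforcement learning with heavy-tailed rewards. *AISTATS*.

---

# Supplementary Material

## A Upper Bounds

In this section $C$ depends only on $(p,K,c_0)$ and may change between occurrences.

### A.1 Lemma 1: Properties of the residual

Fix a stage, condition on $(H_k,A_k)$, and drop the index $k$. We have $1-\cos x\le2|x|^p$. Hence, for $0<t\le t_0$,
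$$\operatorname{Re}\varphi(t)\ge1-2t^p\ge1/2,$$
and the same holds for $\hat\varphi$. Both functions therefore have argument at most $1.05$ in absolute value. Define
$$\mu=\frac{\arg\varphi(t_0)-\arg\hat\varphi(t_0)}{t_0},\quad \Delta=m+\mu-\hat m,\quad \rho(t)=e^{-it\mu}\frac{\varphi(t)}{\hat\varphi(t)},\quad \beta=\frac{\operatorname{Im}\rho(t)}t.$$
Under (S), $\mu=\beta=0$. Under (I), $\mu$ and $\beta$ are functions of $X_1$.

**Lemma 1.** *For $0<t\le t_0$:*

1. *$|\Delta|\le C\tau$.*
2. *$\mathbb EU_t=\Delta+\beta+e$, where $|e|\le C\tau\min(\tau,t^p)$.*
3. *$|\beta|\le C\tau/t$. Moreover, $|\beta|\le C\tau^{1-1/p}$ if $p\ge1$, and $|\beta|\le Ct^{p-1}$ if $p<1$.*
4. *$|U_t|\le2/t$ and $\mathbb EU_t^2\le Ct^{p-2}$.*

*Proof.* Let $F$ be the law of $Y=R-\hat m$ and $\hat F$ the law of $\hat Z$. Their $p$th moments are at most $C$, and $|F-\hat F|(\mathbb R)\le2\tau$. Put
$$\zeta(t)=\frac{\mathbb Ee^{itY}}{\hat\varphi(t)}=e^{it\Delta}\rho(t).$$
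Then $\mathbb EU_t=t^{-1}\operatorname{Im}\zeta(t)$, and
$$\zeta(t)-1=\frac1{\hat\varphi(t)}\int(e^{ity}-1)\,d(F-\hat F)(y),\qquad |\zeta(t)-1|\le4\tau.\tag{2}$$

**Step 1.** By construction, $\rho(t_0)$ is real and at least $1/2$. Also $t_0|\Delta|\le2t_0+2.1\le3.1$. Therefore
$$|\zeta(t_0)-1|^2\ge4\rho(t_0)\sin^2(t_0\Delta/2)\ge(t_0\Delta)^2/8.$$
Together with (2), this proves part 1.

**Step 2.** Since $|\rho-1|\le|\zeta-1|+t|\Delta|$, we have $|\rho-1|\le C\tau$. For $p\ge1$, (2) and Hölder's inequality give
$$|\zeta-1|\le2t\int|y|\,d|F-\hat F|\le Ct\tau^{1-1/p}.$$
For $p<1$, the bound $|e^{ity}-1|\le2|ty|^p$ gives $|\zeta-1|\le Ct^p$. In each case $t|\Delta|$ obeys the same bound. This proves part 3.

**Step 3.** Write $\rho=z/|\hat\varphi|^2$. Here $z$ is the characteristic function of $Z-\hat Z-\mu$, with $Z$ and $\hat Z$ independent. This variable has $p$th moment at most $C$, so
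$$0\le1-\operatorname{Re}z\le Ct^p,\qquad (\operatorname{Im}z)^2\le1-(\operatorname{Re}z)^2\le Ct^p.$$
Also $0\le1-|\hat\varphi|^2\le4t^p$ and $|\hat\varphi|\ge1/2$. With Step 2, it follows that
$$|\operatorname{Re}\rho-1|\le C\min(\tau,t^p),\qquad|\operatorname{Im}\rho|\le Ct^{p/2}.$$
Expanding $t^{-1}\operatorname{Im}(e^{it\Delta}\rho)$ gives
$$e=\Big(\frac{\sin t\Delta}t-\Delta\Big)\operatorname{Re}\rho+\Delta(\operatorname{Re}\rho-1)+\frac{\cos t\Delta-1}t\operatorname{Im}\rho.$$
The three terms are bounded by $Ct^2\tau^3$, $C\tau\min(\tau,t^p)$ and $Ct^{1+p/2}\tau^2$. Since $p\le2$ and $t,\tau\le1$, part 2 follows.

**Step 4.** The first claim in part 4 follows from $|\hat\varphi|\ge1/2$. For the second, use $|U_t|\le2t^{-1}|e^{itY}-\hat\varphi(t)|$. Then apply $|e^{ity}-1|^2\le4|ty|^p$ under both $F$ and $\hat F$. ∎

### A.2 Proof of Theorem 1

**Step 1: Bias.** Let $w_k$ be $\hat w_k$ with $b$ in place of $\hat b$. Both weights are bounded, and $\|\hat w_k-w_k\|_2\le C\epsilon_b$. Put
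$$d_k=\mathbb E\{\hat J_{k+1}(H_{k+1})\mid H_k,A_k\}+\hat m_k-\hat Q_k.$$
Since $|\hat J_{k+1}|\le K$, we have $|d_k|\le2K\tau_k$. By Lemma 1,
$$\mathbb E\psi_t=\mathbb E\hat J_1+\sum_k\mathbb E\,\hat w_k(\Delta_k+d_k+\beta_k+e_k).$$
On the other hand, $\mathbb E_\pi\hat Q_k=\mathbb E_\pi\hat J_k$. Telescoping and changing measure give
$$V(\pi)+\sum_k\mathbb E\mu_k=\mathbb E\hat J_1+\sum_k\mathbb E\,w_k(\Delta_k+d_k).$$
As $\beta_k$ depends only on $X_1$, we have $\mathbb Ew_k\beta_k=\mathbb E\beta_k$. Therefore
$$\mathbb E\psi_t-V(\pi)=\sum_k\Big[\mathbb E(\hat w_k-w_k)(\Delta_k+d_k+\beta_k)+\mathbb E\hat w_ke_k+\mathbb E(\mu_k+\beta_k)\Big].$$
The last term vanishes under (S). Under (I) it does not depend on the policy, so it cancels in a contrast. By Cauchy–Schwarz, the absolute bias for either target is at most
$$C\Big\{\epsilon\epsilon_b+\epsilon\min(\epsilon,t^p)+\epsilon_b\max_k\|\beta_k\|_2\Big\}.\tag{3}$$

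**Step 2: Variance.** Lemma 1 gives $|\psi_t|\le C/t$ and $\mathbb E\psi_t^2\le Ct^{p-2}$. The standard deviation of the estimator is thus at most $Ct^{p/2-1}N^{-1/2}$.

**Step 3: Choice of $t$.** At $t=t_0$ we have $\|\beta_k\|_2\le C\epsilon$, so the risk is at most $C(N^{-1/2}+\epsilon\epsilon_b+\epsilon^2)$. This settles the cases in which $t=t_0$ is prescribed.

In the other cases, $t_0a_N^{1/p}\le t\le t_0$. This implies $t^{p/2-1}N^{-1/2}\le C\epsilon t^p$. Under (S), $\beta_k=0$, and part (a) follows from (3).

Under (I) with $p\ge1$, Lemma 1 and Jensen's inequality give
$$\epsilon_b\|\beta_k\|_2\le C\epsilon_b\epsilon^{1-1/p}=C\epsilon\lambda_p.$$
Under (I) with $p<1$, we have $t\ge t_0\epsilon_b/\epsilon$, and so
$$\epsilon_b\|\beta_k\|_2\le C\epsilon_bt^{p-1}\le C\epsilon t^p\le C\epsilon(a_N+\lambda_p).$$
This proves part (b). ∎

### A.3 Proofs of the corollaries

*Corollary 1.* Both $r_S$ and $r_I$ are at most $N^{-1/2}+\epsilon\epsilon_b+\epsilon^2$, which gives sufficiency. The condition on $\epsilon\epsilon_b$ is necessary by Theorem 2. If $N\epsilon^4\to\infty$ along a subsequence, then both
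$$\sqrt N\epsilon^2\qquad\text{and}\qquad\sqrt N\epsilon a_N=(N\epsilon^2)^{(2-p)/(4+2p)}$$
diverge along it. Theorem 2 then gives the necessity of $\epsilon=O(N^{-1/4})$. ∎

*Corollary 2.* The summands are independent, identically distributed and uniformly bounded. By (3), their bias is $o(N^{-1/2})$. Apply the Berry–Esseen theorem and the consistency of the sample variance. ∎

*Corollary 3.* We use the method of Lepski (1990). For $0\le j\le j_{\max}=\lceil\log_2N\rceil$, put $t_j=2^{-j}t_0$, $\hat V_j=\hat V_{t_j}(\pi)$, and
$$x_j=\log\frac{4(j+1)^2}\alpha,\qquad u_j=C_1\Big\{t_j^{p/2-1}\sqrt{x_j/N}+\frac{x_j}{Nt_j}\Big\}.$$
For $C_1=C_1(p,K,c_0)$ large enough, Bernstein's inequality shows that $|\hat V_j-\mathbb E\hat V_j|\le u_j$ for all $j$, with probability at least $1-\alpha$. We work on this event.

The bias bounds $B_j=C\epsilon\{\epsilon_b+\min(\epsilon,t_j^p)\}$ are nonincreasing. The $u_j$ are nondecreasing and satisfy $u_{j+1}\le Cu_j$. Enlarging $C_1$ ensures $B_{j_{\max}}\le u_{j_{\max}}$.

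Let $\hat\jmath$ be the first $j$ such that $|\hat V_j-\hat V_l|\le4u_l$ for all $l>j$. Let $j^*$ be the first $j$ with $B_j\le u_j$. Then $|\hat V_l-V(\pi)|\le2u_l$ for $l\ge j^*$, so $\hat\jmath\le j^*$ and
$$|\hat V_{\hat\jmath}-V(\pi)|\le6u_{j^*}\le C\min_j(u_j+B_j).$$
For the last inequality, note that $u_{j^*}\le u_j$ if $j\ge j^*$, while $u_{j^*}\le Cu_{j^*-1}\le CB_j$ if $j<j^*$.

Taking $j=0$ gives the bound with $\epsilon^2$ as its last term. This suffices if $N\epsilon^2\le\ell_N$. Otherwise, take $2^{-j}$ within a factor two of $(N\epsilon^2/\ell_N)^{-1/(p+2)}$. Then $x_j\le C_\alpha\ell_N$ and $\ell_N\le CNt_j^p$, so $u_j\le C_\alpha\epsilon t_j^p$. ∎

## B Lower Bounds and the Exact Constant

### B.1 Lemma 2: Hiding a label in the covariate

The following reduction is a version of the random-cell device of Robins et al. (2009) and Balakrishnan et al. (2023).

Let $X\in[0,1]$ have a bounded density. Given $X=x$, draw a label $L$ from a finite set, and then draw $(A,R)$ from a law depending on $(x,L)$. Let $m_L(x)\in[-1,1]$ be the signal under action 1. Write $\bar P$ for the law of $(X,A,R)$, and put $\bar V=\mathbb Em_L(X)$.

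Any measurable assignment $x\mapsto L(x)$ also defines a law $P$, with target $V_P=\mathbb Em_{L(X)}(X)$.

**Lemma 2.** *Suppose that every assignment gives a law in a class $\mathcal P$. Then, for $j\in\{1,2\}$ and every estimator $\hat\theta$ with values in $[-1,1]$,*
$$\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-V_P|^j\ge\mathbb E_{\bar P}|\hat\theta-\bar V|^j.$$

*Proof.* Represent the random label as $L(X,W)$, with $W$ uniform and independent of $X$. Divide $[0,1]$ into $M$ equal cells. Draw independent uniforms $W_1,\dots,W_M$, and use the assignment $L(x,W_i)$ on cell $i$.

The resulting target is a sum of $M$ independent terms of size $O(1/M)$. Its mean is $\bar V$ and its variance is $O(1/M)$.

With probability $1-O(N^2/M)$, the observed covariates lie in distinct cells. Given any such covariates, the labels are independent. The law of the sample, averaged over assignments, is therefore within $O(N^2/M)$ of $\bar P^{\otimes N}$ in total variation. The loss is bounded and Lipschitz, so letting $M\to\infty$ proves the claim. ∎

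All targets below lie in $[-1,1]$, so restricting estimators to this interval loses nothing.

### B.2 Proof of Theorem 2

We use Le Cam's two-point bound with Lemma 2. If two laws $\bar P$ have $\chi^2$ divergence at most $1/(4N)$, the minimax risk is at least a quarter of the distance between their targets.

Later stages agree exactly with the nuisance estimates, so only the first stage matters. In every construction, $m(x,0)=0$ and the noise law is the same for both actions. Hence (I) holds, $V(\pi')=0$, and the two targets coincide. Steps 1–3 also satisfy (S).

Write $g=g_x$ and $Y=R-Am_0(X)$. Let $c>0$ be a small constant, and put $\delta=c\epsilon$ and $u=\epsilon_b/4$. Suppose that the signal under action 1 is within $\delta$ of $m_0$. Suppose also that the noise density $\nu$ satisfies, for some density $\omega$,
$$\nu\le g+4\alpha'\omega,\qquad\alpha'\le c\epsilon,\qquad\int|z|^p\omega\le3T^p,\qquad\alpha'T^p\le c.\tag{4}$$
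Then the $p$th noise moment is at most $1/2+12c\le1$. The total variation error is at most $4\alpha'+\delta\|g'\|_1/2\le\epsilon$. Thus (C3) and (A3) hold at every $x$.

**Step 1: The term $N^{-1/2}$.** Let the nuisance estimates be exact. For $\theta=\pm1$, give $X$ the density $1+\theta cN^{-1/2}(m_0-\bar m_0)$, where $\bar m_0=\int m_0$. The divergence is $O(c^2/N)$, and the targets differ by $2cN^{-1/2}\int(m_0-\bar m_0)^2$.

In the remaining steps, $X$ is uniform.

**Step 2: The term $\epsilon\epsilon_b$.** For $\theta=\pm1$, let the label equal $l\in\{-1,1\}$ with probability $(1+\theta lu)/2$. Given $l$, use noise $g$ and
$$m(x,1)=m_0(x)+l\delta,\qquad b(1|x)=\frac1{2(1+\theta lu)}.$$
Then $b(1|x)\in[2/5,2/3]$ and $|b-1/2|\le\epsilon_b$. For both values of $\theta$ and of $l$, we have $\mathbb P(L=l,A=1\mid X)=1/4$. Under action 0 the reward law does not depend on the label. The observed laws therefore coincide, while the targets differ by $2u\delta$.

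**Step 3: The term $\epsilon\min(\epsilon,a_N)$.** Take $b\equiv1/2$ and $m(x,1)=m_0(x)+L\delta$. Given densities $g_*$ and $\omega$, a number $\alpha\le1/2$ and a sign $\theta$, use the following labels.

| Label | Probability | Noise density |
|---|---|---|
| $\theta$ | $(1+\alpha)/2$ | $\{(1-\alpha)g_*+2\alpha\omega\}/(1+\alpha)$ |
| $-\theta$ | $(1-\alpha)/2$ | $g_*$ |

Write $Df=\{f(\cdot-\delta)+f(\cdot+\delta)\}/2$. The densities of $Y$ under actions 1 and 0 are, respectively,
$$(1-\alpha)Dg_*+\alpha\,\omega(\cdot-\theta\delta)\qquad\text{and}\qquad(1-\alpha)g_*+\alpha\omega.\tag{5}$$
The target is $\bar m_0+\theta\alpha\delta$. Thus the sign $\theta$ is visible only through the location of the rare component $\omega$.

Choose
$$g_*=g,\qquad\alpha=\alpha'=c\min(\epsilon,a_N),\qquad T=(c/\alpha)^{1/p}\ge1,$$
and let $\omega$ be the $N(0,T^2)$ density. Condition (4) holds. By (5), the divergence between $\theta=1$ and $\theta=-1$ is at most
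$$\alpha\big(e^{4\delta^2/T^2}-1\big)\le Cc^3\epsilon^2(\alpha/c)^{(p+2)/p}\le Cc^3/N.$$
The targets differ by $2c^2\epsilon\min(\epsilon,a_N)$. Steps 1–3 prove the bound for $\mathcal P_S$.

**Step 4: The term $\epsilon\min(\epsilon,\lambda_p)$ under (I).** We may assume $u>0$. Choose the parameters as follows.

- If $p\ge1$, take $\alpha'=c\epsilon$, $T=\epsilon^{-1/p}$ and $\alpha=\min(\alpha',uT)$.
- If $p<1$, take $\alpha=\alpha'=c\min\{\epsilon,(u/\epsilon)^p\}$ and $T=(c/\alpha)^{1/p}$.

In both cases,
$$T\ge1,\qquad\alpha\le\alpha'\le c\epsilon,\qquad\alpha'T^p=c,\qquad\alpha\delta\le uT\alpha'.\tag{6}$$
Put
$$\omega_0(z)=\frac{e^{-|z|/T}}{2T},\qquad\omega=D\omega_0,\qquad g_*=(1-\alpha')g+\alpha'\omega.$$

The first hypothesis is the construction of Step 3 with these choices and $\theta=1$. It satisfies (4), and its target is $\bar m_0+\alpha\delta$. By (5), its densities of $Y$ under actions 1 and 0 are $D\nu_1$ and $\nu_0$, where
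$$\nu_1=(1-\alpha)g_*+\alpha\,\omega_0(\cdot-\delta),\qquad\nu_0=(1-\alpha)g_*+\alpha\omega.$$

For the second hypothesis, let the label $(L,L')$ be uniform on $\{-1,1\}^2$. Set
$$m(x,1)=m_0(x)+L\delta,\qquad b(1|x)=\frac{1+L'u}2,\qquad\nu=\frac{\nu_1+\nu_0}2+L'\,\frac{\nu_1-\nu_0}{2u}.$$
We check that $\nu$ is admissible. The ratio of $\omega_0(\cdot-\delta)$ to $\omega_0(\cdot+\delta)$ lies between $e^{-2\delta/T}$ and $e^{2\delta/T}$. Hence, by (6),
$$\frac{|\nu_1-\nu_0|}{2u}\le\frac{\alpha\tanh(\delta/T)}{2u}\,\omega\le\frac{\alpha'\omega}2\le\frac{\nu_1+\nu_0}2.$$
So $\nu$ is a density. Since $\omega_0(\cdot-\delta)\le2\omega$, it also satisfies (4). Conditions (C2) and (A2) hold because $u=\epsilon_b/4$.

Averaging over $L'$ shows that each action has probability $1/2$. It also shows that the noise has density $\nu_1$ given action 1 and $\nu_0$ given action 0. Averaging over $L$ then gives the densities $D\nu_1$ and $\nu_0$ for $Y$.

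The two hypotheses therefore have the same observed law. The second has target $\bar m_0$, so the targets differ by $\alpha\delta$. This is at least a constant times $\epsilon\min(\epsilon,\lambda_p)$.

Finally, $\min(\epsilon,a_N+\lambda_p)\le\min(\epsilon,a_N)+\min(\epsilon,\lambda_p)$. Steps 1–4 thus prove the bound for $\mathcal P_I$. ∎

### B.3 Proof of Theorem 3

Constants may now depend on $g$ and $c_0$. Note that $\|g'\|_1\le\sqrt I$.

**Step 1: Consequences of a small total variation error.** Write $\Delta=m-m_0$. Choose $t_1>0$ so small that
$$\int(1-\cos t_1z)g(z)\,dz\le1/4\qquad\text{and}\qquad2t_1/c_0\le1.$$
Since $g_x\le2g$, the characteristic function of $g_x$ is at least $1/2$ at $t_1$. Comparing the means of $\sin\{t_1(R-m_0)/s\}$ under the true law and the generator gives $|\sin(t_1\Delta/s)|\le4\tau$. Consequently,
$$|\Delta|\le C\tau,\qquad\|g_x-g\|_1\le2\tau+\|g'\|_1|\Delta|/s\le C\tau.\tag{7}$$

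**Step 2: Upper bound in (a).** We may assume $\sigma^2<\infty$. The standard DR summand $m_0+A(R-m_0)/b$ is unbiased. Its second moment about $\bar m_0$ is
$$\int\Big[(m_0-\bar m_0)^2+2(m_0-\bar m_0)\Delta+\frac{\Delta^2+s^2\int z^2g_x}b\Big]f.$$
Because $|g_x-g|\le g$, for every $T$ we have
$$\int z^2|g_x-g|\le CT^2\tau+\int_{|z|>T}z^2g.$$
By (7), the second moment therefore tends to $v(\sigma^2)$ uniformly over $\mathcal N(\epsilon)$.

**Step 3: Upper bound in (b).** Let $\xi$ be a finite linear combination of functions $\sin(tz)$, normalized so that $\int\xi'g=1$. Use the summand
$$m_0+\frac Ab\,s\,\xi\Big(\frac{R-m_0}s\Big).$$
The function $\xi$ is odd and has bounded derivatives. Taylor's formula and (7) give
$$s\int\xi(z+\Delta/s)g_x(z)\,dz=\Delta\int\xi'g_x+O(\Delta^2)=\Delta+O(\tau^2),$$
$$\int\xi^2(z+\Delta/s)g_x(z)\,dz=\int\xi^2g+O(\tau).$$
The bias is $O(\epsilon^2)=o(N^{-1/2})$. Hence $\limsup\mathfrak M_N\le v(\int\xi^2g)$.

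By uniqueness of Fourier transforms, the sine functions span a dense subspace of the odd functions in $L^2(g)$. Also $\int\xi'g=\int\xi\cdot(-g'/g)\,g$. Approximating $-g'/(Ig)$ and renormalizing shows that the infimum of $\int\xi^2g$ is $1/I$.

**Step 4: Reduction of the lower bounds.** Fix $h>0$. For $|\theta|\le h/\sqrt N$, give $X$ the density
$$f_\theta=1+\theta(m_0-\bar m_0).$$
This is admissible for large $N$, since $N\epsilon^2\to\infty$ in both cases.

Below we construct families $\bar P_\theta$, as in Lemma 2, whose average signal at $x$ is $m_0+\theta\eta s^2/b$. Their targets satisfy $d\bar V_\theta/d\theta\to v(\eta)$ uniformly in $\theta$. We will show that their Fisher information $\mathcal I(\theta)$ also tends to $v(\eta)$ uniformly.

Put a cosine-squared prior on $[-h/\sqrt N,h/\sqrt N]$. Its information is $C_0N/h^2$ for an absolute constant $C_0$. The van Trees inequality (Gill and Levit, 1995) states that
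$$\mathbb E(\hat\theta-\bar V_\theta)^2\ge\frac{(\mathbb E\,d\bar V_\theta/d\theta)^2}{N\,\mathbb E\,\mathcal I(\theta)+C_0N/h^2},$$
where expectations include the prior. Apply Lemma 2 for each $\theta$, then let $N\to\infty$ and $h\to\infty$. This gives
$$\liminf\mathfrak M_N\ge v(\eta).\tag{8}$$

The covariate contributes $\int(m_0-\bar m_0)^2+o(1)$ to $\mathcal I(\theta)$. It therefore suffices to show that the information in $R$, given $X=x$ and $A=1$, tends uniformly to $\eta s^2/b^2$.

**Step 5: Lower bound in (b).** Take $\eta=1/I$, noise $g$, and signal $m_0+\theta s^2/(Ib)$. No label is needed. The total variation error is $O(N^{-1/2})=o(\epsilon)$. The conditional information is exactly $s^2/(Ib^2)$, so (8) proves the claim.

**Step 6: Lower bound in (a).** Let $u$ be a nonzero, even, continuous, compactly supported function with values in $[0,1]$. Define
$$q(z)=\int_z^\infty y\,u(y)g(y)\,dy.$$
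The ratio $q/g$ is a truncated Stein kernel (Stein, 1986). The function $q$ is even, continuously differentiable and compactly supported. Moreover,
$$\kappa:=\int q=\int y^2ug,\qquad J:=\int q'^2/g=\int y^2u^2g\le\kappa.$$

Put $\delta=c\epsilon$, where $c\|g'\|_1\le1$, and
$$\lambda(x)=\frac{\theta\kappa s(x)}{J\delta\,b(x)}.$$
Since $N\epsilon^4\to\infty$, we have $\lambda=o(\epsilon)$ uniformly. This is where the threshold enters.

Give the label $l\in\{-1,1\}$ probability $(1+l\lambda\kappa)/2$. Given $l$, use the signal $m_0+ls\delta$ and the standardized noise density
$$\frac{g+l\lambda q}{1+l\lambda\kappa}.$$
The ratio $q/g$ is bounded. For large $N$, this density is therefore positive, even and at most $2g$. The total variation error is at most $\delta\|g'\|_1/2+O(|\lambda|)\le\epsilon$. Hence every assignment of labels gives a law in $\mathcal N(\epsilon)$.

The average signal is $m_0+s\delta\lambda\kappa$, which has the form required in Step 4 with $\eta=\kappa^2/J$. After averaging over the label, the conditional density of $(R-m_0)/s$ is
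$$\frac{g(z-\delta)+g(z+\delta)}2+\frac{\theta\kappa s}{Jb}\cdot\frac{q(z-\delta)-q(z+\delta)}{2\delta}.$$
Its derivative in $\theta$ is supported in a fixed compact set. On that set the density tends uniformly to $g$, and the difference quotient tends uniformly to $-q'$. The conditional information thus tends uniformly to
$$\Big(\frac{\kappa s}{Jb}\Big)^2J=\frac{\eta s^2}{b^2}.$$
By (8), $\liminf\mathfrak M_N\ge v(\kappa^2/J)\ge v(\kappa)$. Letting $u$ increase to 1 gives $\kappa\to\sigma^2$, whether or not $\sigma^2$ is finite. ∎
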